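# Asymptotic equivalence of models with incidental and with random nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a model with nonrandom incidental nuisance parameters and the associated full mixture model are asymptotically equivalent for all inference on the structural parameter. We assume compact parameter spaces, continuity of likelihood ratios and identifiability of the structural parameter. No differentiability is needed, and the mixing distribution need not be identifiable. A single Markov kernel turns the observations, uniformly over all arrays of nuisance parameters, into a sample that is asymptotically indistinguishable from one drawn from the mixture model with the same structural parameter. Hence the two models have the same global and local asymptotic minimax risks, constants included, for every sequence of uniformly bounded loss functions. Without continuity in the structural parameter, equivalence persists if that parameter can be estimated at the Hellinger rate $o(n^{-1/4})$. It can fail at the rate $O(n^{-1/4})$.

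## 1. Introduction

This section describes the problem, states the results informally and says what they do not cover.

Let $(P_{\theta,\eta}\colon\theta\in\Theta,\ \eta\in\Lambda)$ be a measurable family of probability measures on $(\Omega,\mathscr A)$. The parameter $\theta$ is of interest. The nuisance parameter $\eta$ changes with each observation. For $y=(\eta_1,\dots,\eta_n)\in\Lambda^n$ and a finite measure $\Gamma$ on $\Lambda$ put

$$P_{\theta,y}=\bigotimes_{i=1}^nP_{\theta,\eta_i},\qquad Q_{\theta,\Gamma}=\int P_{\theta,\eta}\,\Gamma(d\eta).\tag{1.1}$$

The measures $P_{\theta,y}$ form the *incidental model* of Neyman and Scott (1948). The measures $Q^n_{\theta,\Gamma}$, with $\Gamma$ an arbitrary probability measure, form the *mixture model* of Kiefer and Wolfowitz (1956). We write $\Gamma_y$ for the empirical distribution of $y$.

Let $W(\theta,d)\in[0,1]$ be a loss function on any decision space. Let $R_n^{\rm inc}(W)$ and $R_n^{\rm mix}(W)$ be the minimax risks over randomized procedures in the two models. Since $Q^n_{\theta,\Gamma}$ is an average of the $P_{\theta,y}$,

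$$R_n^{\rm mix}(W)\le R_n^{\rm inc}(W).\tag{1.2}$$

The mixture model has i.i.d. observations, and most of the available theory concerns it. The question is how much of that theory remains true when the nuisance parameters are not random.

Earlier answers concern efficient estimation at the rate $\sqrt n$. Bickel and Klaassen (1986) transferred the information bound of the mixture model to regular estimators in the incidental model. Van der Vaart (1988) constructed efficient estimators when there is a sufficient statistic for $\eta$. Pfanzagl (1993) showed that the bound can fail along particular sequences. Our starting point is Strasser (1996a), continued in Strasser (1996b). For a one-dimensional nuisance parameter and strongly equidistributed arrays, he proved that the two models are contiguous on the permutation-invariant sets. With local asymptotic normality, this carries both the bound and the efficient estimators from one model to the other.

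Han and Niles-Weed (2024) and Liang and Han (2025) have since bounded the $\chi^2$-divergence between a randomly permuted sample from $P_{\theta,y}$ and $Q^n_{\theta,\Gamma_y}$, uniformly in $n$ and $y$, for large classes of families. Such bounds transfer consistency and rates of convergence. They do not transfer risks, levels or coverage probabilities, because the two laws generally stay a positive distance apart.

Our main result, Theorem 2.4, removes this distance by a randomization.

**(1.3)** Suppose that the model is compact and continuous and that $\theta$ is identifiable. Then one Markov kernel turns a sample from any $P_{\theta,y}$ into a sample from $Q^n_{\theta,\Gamma}$, up to an arbitrarily small error in total variation. Here $\Gamma$ is random and lies within $O(n^{-1/2})$ of $\Gamma_y$. In particular, $\sup_W\big(R_n^{\rm inc}(W)-R_n^{\rm mix}(W)\big)\to0$.

The loss may depend on $n$. Thus Assertion 1.3 covers estimation at any rate, tests and confidence sets. It covers singular information and boundary points, and $\theta$ may be infinite-dimensional. Section 3 supplies the opposite direction and gives a local statement.

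**(1.4)** The two models have the same local asymptotic minimax risk around every triangular array of nuisance parameters.

Section 4 treats models that are not continuous in $\theta$ in the required sense, for instance because the support depends on $\theta$.

**(1.5)** If $\theta$ can be estimated at the Hellinger rate $o(n^{-1/4})$, then $n+o(n)$ incidental observations do as well as $n$ observations from the mixture model. This is false for the rate $O(n^{-1/4})$.

The idea is as follows. A sample with fixed nuisance parameters fluctuates less than an i.i.d. sample, and the amount that is missing cannot in general be estimated. We therefore add more fluctuation than is missing, by appending about $\sqrt n$ simulated observations of random composition. The excess acts as a random change of $\Gamma$, which does not harm inference on $\theta$. The simulation uses a wrong value of $\theta$, but the $n$ real observations conceal this error.

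REMARK 1.6. Concealing simulated observations among real ones is the device of sample amplification in Axelrod, Garg, Sharan and Valiant (2020); see also Le Cam (1974). The proof of Theorem 5.1 adapts the expansion and the complex Gaussian representation of Han and Niles-Weed (2024). The finite de Finetti theorem of Diaconis and Freedman (1980) also produces approximately i.i.d. samples, but it keeps only a vanishing fraction of the observations. For monotone regression, Durot and Mukherjee (2024) compare the minimax rates under the two sampling schemes.

REMARK 1.7. Our continuity condition neither implies nor follows from the differentiability condition of Strasser (1996a). It excludes supports that move continuously with $\eta$, and hence nonrandom continuous covariates. The kernel in Theorem 2.4 comes from a compactness argument and has no rate. The kernel in Theorem 4.1 is explicit and has a finite-sample bound. Examples 4.3–4.5 show that the equivalence is not true for all models.

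We use the following notation. The distance $\|P-Q\|$ is $\sup_A|P(A)-Q(A)|$. Densities are denoted by lower-case letters, and $\chi^2(P,Q)=\int(p-q)^2/q$. Put

$$D(P,Q)=\Big(\int\Big(\frac{dP}{dQ}-1\Big)^4dQ\Big)^{1/4},\tag{1.8}$$

with $D(P,Q)=\infty$ unless $P\ll Q$.

The law of the unordered sample of independent observations from $P_1,\dots,P_n$ is $[P_1,\dots,P_n]$. We write $[P]^m$ for $m$ observations from $P$. The law of the Poisson process with intensity $\nu$ is $\operatorname{Poi}(\nu)$, and $*$ denotes independent superposition. An expectation of a random law is the corresponding mixture.

DEFINITION 1.9. Sets $\mathscr P_1,\dots,\mathscr P_k$ of probability measures, called cells, form a *$\rho$-system with $k_0$ blocks* if they can be grouped into $k_0$ blocks so that:

(i) $D(P,Q)\le\rho$ whenever $P$ and $Q$ lie in the same cell;

(ii) $D(P,Q)\le1/16$ whenever $P$ and $Q$ lie in cells of the same block.

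## 2. Equivalence for identifiable structural parameters

In this section we make Assertion 1.3 precise. The tools used in the proof are established in Sections 5 and 6.

CONDITION 2.1. The spaces $\Theta$ and $\Lambda$ are compact metric spaces, and $D(P_{\theta,\eta},P_{\theta',\eta'})\to0$ uniformly as the distance between $(\theta,\eta)$ and $(\theta',\eta')$ tends to zero. For each $\theta$, the measures $P_{\theta,\eta}$, $\eta\in\Lambda$, are mutually absolutely continuous.

CONDITION 2.2. If $Q_{\theta,\Gamma}=Q_{\theta',\Gamma'}$, then $\theta=\theta'$.

REMARK 2.3. The last part of Condition 2.1 is automatic if $\Lambda$ is connected. On compact parameter spaces, the condition holds for finite sample spaces with positive continuous probabilities. It also holds for exponential families whose natural parameter is continuous in $(\theta,\eta)$ and stays in the interior of the natural parameter space.

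For an irregular example, take $P_{\theta,\eta}=\mathscr N(\eta,\theta)$ with $\eta\in[-1,1]$ and $\theta\in[1,2]$. Condition 2.2 holds because a compactly supported distribution has no normal factor. Yet, by completeness, the efficient information for $\theta$ is zero at every $\Gamma$ with infinite support.

THEOREM 2.4. *Assume Conditions 2.1 and 2.2, and let $\varepsilon>0$.*

(i) *There are $c<\infty$ and Markov kernels $K_n$ from $\Omega^n$ to $\Omega^n$ with the following property for all sufficiently large $n$. For every $\theta\in\Theta$ and $y\in\Lambda^n$ there is a random probability measure $\Gamma$ on $\Lambda$ such that*

$$\|\Gamma-\Gamma_y\|\le c/\sqrt n,\qquad\big\|K_nP_{\theta,y}-E\,Q^n_{\theta,\Gamma}\big\|\le\varepsilon.\tag{2.5}$$

(ii) *If $Q_{\theta,\Gamma}$ also determines $\Gamma$, the kernels can be chosen so that (2.5) holds with $\Gamma=\Gamma_y$.*

PROOF. We may assume $\varepsilon<1$, and it suffices to obtain a fixed multiple of $\varepsilon$. By Condition 2.1, the map $(\theta,\Gamma)\mapsto Q_{\theta,\Gamma}$ is continuous from the weak topology to total variation. Its range $\mathscr Q$ is therefore compact.

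*First part: construction near a given mixture.* Fix $Q_0\in\mathscr Q$. Let $\theta_0$ be its structural parameter, and let $\mathscr G=\{\Gamma\colon Q_{\theta_0,\Gamma}=Q_0\}$.

Partition $\Lambda$ into $k_0$ sufficiently small Borel sets, and then fix $\rho>0$ with $32k_0\rho\le\varepsilon$. By Condition 2.1 there are a refinement $\Lambda_1,\dots,\Lambda_k$ and a neighborhood $U$ of $\theta_0$ such that the sets

$$\mathscr P_j=\{P_{\theta,\eta}\colon\theta\in U,\ \eta\in\overline\Lambda_j\}$$

form a $\rho$-system with $k_0$ blocks.

Call $j$ *active* if some member of $\mathscr G$ gives positive mass to $\overline\Lambda_j$. In that case let $\Gamma_j$ be this member conditioned on $\overline\Lambda_j$, and put $S_j=Q_{\theta_0,\Gamma_j}$. Then $S_j\le CQ_0$ for some constant $C$.

Fix $M\ge\sqrt k/\varepsilon$. For active $j$, let the $\lambda_j$ be independent and uniform on $[M\sqrt n,2M\sqrt n]$. We add to the sample a Poisson process with intensity $\sum_j\lambda_jS_j$. Put $G=n\Gamma_y+\sum_j\lambda_j\Gamma_j$. We claim that there are $r>0$ and $n_1$ such that

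$$\Big\|[P_{\theta,\eta_1},\dots,P_{\theta,\eta_n}]*E\operatorname{Poi}\Big(\sum_j\lambda_jS_j\Big)-E\operatorname{Poi}(Q_{\theta,G})\Big\|\le4\varepsilon\tag{2.6}$$

whenever $n\ge n_1$ and $\|Q_{\theta,\Gamma_y}-Q_0\|<2r$.

*Second part: proof of (2.6).* Otherwise (2.6) fails along a sequence $(\theta_n,y_n)$ with $n\to\infty$ and $Q_n:=Q_{\theta_n,\Gamma_{y_n}}\to Q_0$. By compactness and Condition 2.2 we may assume that $\theta_n\to\theta_0$ and $\Gamma_{y_n}\to\Gamma_0\in\mathscr G$ weakly.

Let $n_j$ be the number of entries of $y_n$ in $\Lambda_j$, and let $\bar P_j$ be the average law of the corresponding observations. If $j$ is inactive, then $\Gamma_0(\overline\Lambda_j)=0$, so $n_j=o(n)$. Let $\nu_n=\sum_{j\text{ active}}n_j\bar P_j$. Then $\nu_n/n\to Q_0$. We make three replacements.

(a) By Theorem 5.5, the observations in active cells together with the added points may be replaced by

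$$\operatorname{Poi}(\nu_n)*E\operatorname{Poi}\Big(\sum_j\lambda_jS_j\Big).$$

The error is at most $32k_0\rho+\sqrt k/M\le2\varepsilon$.

(b) Replace the observations in each inactive cell by $[\bar P_j]^{n_j}$. This does not change the sum of the laws in any block. By Theorem 5.1 and Lemma 6.1(iii), the error is at most $32k_0\rho\le\varepsilon$.

Along a subsequence, each of these $\bar P_j$ converges to a mixture of the $P_{\theta_0,\eta}$. By Condition 2.1 the limit is absolutely continuous with respect to $Q_0$. Choose $b_n=o(n)$ with $n_j=o(b_n)$ for all inactive $j$. Then the mass of $\bar P_j\wedge(\nu_n/b_n)$ tends to one. The factor $\operatorname{Poi}(\nu_n)$ is present by (a), so Lemma 6.3 lets us replace each $[\bar P_j]^{n_j}$ by $\operatorname{Poi}(n_j\bar P_j)$ with error $o(1)$. We have now reached $E\operatorname{Poi}(nQ_n+\sum_j\lambda_jS_j)$.

(c) Replace $S_j$ by $S_{nj}=Q_{\theta_n,\Gamma_j}$. This gives $E\operatorname{Poi}(Q_{\theta_n,G})$. By Lemmas 6.2(i) and 6.1(ii), the squared error for fixed $\lambda$ is at most

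$$\int\frac{\big(\sum_j\lambda_j(s_{nj}-s_j)\big)^2}{4nq_n}\le kM^2\sum_jD(S_{nj},S_j)^2\Big(C^3\int\frac{q_0^3}{q_n^2}\Big)^{1/2}.\tag{2.7}$$

By Lemma 6.1(i), $D(S_{nj},S_j)\to0$. It remains to bound the last integral.

Cover the support of $\Gamma_0$ by finitely many small open balls $B$ of positive $\Gamma_0$-measure. For some $\tau>0$ and all large $n$, each has $\Gamma_{y_n}(B)\ge\tau$. Hence $Q_n\ge\tau Q_{nB}$, where $Q_{nB}$ is a mixture of the $P_{\theta_n,\eta}$ with $\eta\in B$. If the balls are small enough and $n$ is large, then $D(P_{\theta_0,\eta},Q_{nB})\le1$ for $\eta\in B$. Lemma 6.1(ii) gives $\int p_{\theta_0,\eta}^3/q_n^2\le8/\tau^2$ on the support of $\Gamma_0$. By Jensen's inequality, $\int q_0^3/q_n^2\le8/\tau^2$.

So (2.7) tends to zero. The total error is at most $3\varepsilon+o(1)$, a contradiction. This proves (2.6).

*Third part: the kernel.* Cover $\mathscr Q$ by finitely many open balls with centers $Q^{(l)}$ and the radii $r_l$ supplied by (2.6). By Lemma 6.4, a fixed number $n_0$ of randomly selected observations gives an estimator $\hat Q\in\mathscr Q$ with

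$$\|\hat Q-Q_{\theta,\Gamma_y}\|<\tfrac12\min_lr_l$$

with probability at least $1-\varepsilon$. Choose the first ball containing $\hat Q$, and discard the selected observations.

Given the selected indices, the other $n-n_0$ observations are independent of the choice of $l$. On the above event and for large $n$, their average law is within $2r_l$ of $Q^{(l)}$. Apply to them the construction for $Q^{(l)}$. Finally, draw $n$ of the resulting points at random without replacement, with an arbitrary output if there are too few. This defines $K_n$.

The measure $G$ has mass at least $n-n_0+M\sqrt{n-n_0}$, and $M\ge1/\varepsilon$. By (2.6) and Lemma 6.2(iii), the output is eventually within $6\varepsilon$ of $E\,Q^n_{\theta,\Gamma}$, where $\Gamma=G/G(\Lambda)$. Moreover,

$$\|\Gamma-\Gamma_y\|\le\frac{n_0+2kM\sqrt n}{n-n_0}.$$

Only finitely many pairs $(k,M)$ occur, so (i) follows.

*Fourth part: proof of (ii).* Now $\mathscr G=\{\Gamma_0\}$. Take the $\Lambda_j$ to be $\Gamma_0$-continuity sets. Put $w_j=\Gamma_0(\Lambda_j)$ and $t=1+M/\sqrt n$. Increase $M$ until $\sum_{j\text{ active}}\Phi(-M\sqrt{w_j})\le\varepsilon$, where $\Phi$ is the standard normal distribution function. For active $j$ we now add

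$$m_j=(L_j-\lfloor nw_j\rfloor)_+$$

observations from $S_j$, where the $L_j$ are independent Poisson variables with means $tnw_j$. We claim that the enlarged sample satisfies the analogue of (2.6) with $G=tn\Gamma_y$.

Along a sequence as in the second part, $n_j/n\to w_j$ and $\|\bar P_j-S_j\|\to0$ for active $j$. Since $D(S_j,\bar P_j)$ is bounded, Hölder's inequality gives $\chi^2(S_j,\bar P_j)\to0$.

Apply Lemma 5.4 to the active cells, with $m'=0$. There $V_j+n_j$ is Poisson with mean $tn_j$. By the local limit theorem, the distance between the laws of $V_j$ and $L_j-\lfloor nw_j\rfloor$ tends to zero. So we can arrange that $\operatorname{Prob}\{m\ne V\}\le\varepsilon+o(1)$. Thus step (a) now produces $\operatorname{Poi}(t\nu_n)$, with error $2\varepsilon+o(1)$.

Step (b) is unchanged. Multiplying the intensities of the inactive cells by $t$ costs $o(1)$, by Lemma 6.2(i) and $n_j=o(n)$. Step (c) is not needed. This proves the claim.

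Proceed as in the third part, and let $I$ be the set of discarded indices. Writing $P_i=P_{\theta,\eta_i}$, we obtain $\operatorname{Poi}(t\sum_{i\notin I}P_i)$ before the final draw. For $t\le2$, its squared distance from $\operatorname{Poi}(t\sum_{i\le n}P_i)$ is at most

$$2n_0\sum_{i\in I}\int\frac{p_i^2}{\sum_{l\le n}p_l}.$$

By Condition 2.1, $\Lambda$ has a finite partition into sets on which $D\le1$, for every $\theta$. Each of these sets contributes at most $2$ to the corresponding sum over all $i\le n$. The expectation of the last display is therefore $O(1/n)$, uniformly in $(\theta,y)$. This proves (ii). □

COROLLARY 2.8. *Under Conditions 2.1 and 2.2 there is a sequence $\varepsilon_n\to0$ such that, for every loss function $W$ with values in $[0,1]$,*

$$R_n^{\rm mix}(W)\le R_n^{\rm inc}(W)\le R_n^{\rm mix}(W)+\varepsilon_n.$$

PROOF. Apply a procedure for the mixture model to the output of $K_n$. By (2.5), its risk at $(\theta,y)$ is within $\varepsilon$ of an average of its risks at points $(\theta,\Gamma)$. Let $\varepsilon$ decrease slowly with $n$, and recall (1.2). □

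REMARK 2.9. The kernel does not depend on the loss, so several criteria are transferred at once. A test with uniform asymptotic level $\alpha$ in the mixture model becomes one with uniform asymptotic level $\alpha$ in the incidental model. Its guaranteed power against each $\theta$ is preserved. The same applies to the coverage and the size of a confidence set.

## 3. Equivalence near a given array

Inequality (1.2) is of no use near a fixed array $y$, since resampling $y$ may change a positive fraction of its entries. We show that changing $O(\sqrt n)$ entries is enough. Only continuity in $\eta$ is needed.

CONDITION 3.1. There is a $k_0$ with the following property. For every $\rho>0$ there is a finite measurable partition $\Lambda_1,\dots,\Lambda_k$ of $\Lambda$ such that, for each $\theta$, the sets $\{P_{\theta,\eta}\colon\eta\in\Lambda_j\}$ form a $\rho$-system with $k_0$ blocks.

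This follows from Condition 2.1. It always holds if $\Lambda$ is finite.

THEOREM 3.2. *Assume Condition 3.1. For all $\varepsilon,c>0$ there is a $c'$ such that the following holds for all sufficiently large $n$. If $y\in\Lambda^n$ and $\|\Gamma-\Gamma_y\|\le c/\sqrt n$, then there is a random $y'\in\Lambda^n$ with*

$$\|\Gamma_{y'}-\Gamma_y\|\le c'/\sqrt n,\qquad\sup_\theta\big\|E\,P_{\theta,y'}-Q^n_{\theta,\Gamma}\big\|\le\varepsilon.$$

PROOF. Choose $\rho$ with $48k_0\rho\le\varepsilon/4$, a partition as in Condition 3.1, and $M$ with $2/M^2\le\varepsilon/4$. Let $\mu_j=n\Gamma(\Lambda_j)$. Scale down $n(\Gamma\wedge\Gamma_y)$ on each cell to obtain a measure $G$ with

$$G(\Lambda_j)=\big(n(\Gamma\wedge\Gamma_y)(\Lambda_j)-M\sqrt n\big)_+.$$

Then $G\le n\Gamma$, and $G=\sum_i\pi_i\delta_{\eta_i}$ with $0\le\pi_i\le1$.

Keep each $\eta_i$ independently with probability $\pi_i$, and let $B_i$ be the indicator that it is kept. Independently, let $(N_j)$ be multinomial with $n$ trials and probabilities $\Gamma(\Lambda_j)$. Fill cell $j$ up to $N_j$ entries with independent draws from the normalized restriction of $n\Gamma-G$ to $\Lambda_j$. Let $y'$ be the result in random order.

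By Chebyshev's inequality, the probability that some cell already has more than $N_j$ entries is at most $2/M^2$. The expected number of entries not kept is at most $(c+kM)\sqrt n$. With $c'=4(c+kM)/\varepsilon$, this number exceeds $c'\sqrt n$ with probability at most $\varepsilon/4$. On these two exceptional events let $y'$ be $y$ in random order.

Both laws to be compared are exchangeable, so we may pass to unordered samples. Fix $\theta$ and write $P_i=P_{\theta,\eta_i}$. Let $S_j$ and $R_j$ be the mixtures with respect to the normalized restrictions of $\Gamma$ and of $n\Gamma-G$ to $\Lambda_j$. Given $(B,N)$, the sample from $Q^n_{\theta,\Gamma}$ consists of $N_j$ draws from each $S_j$. Our sample consists of draws from the retained $P_i$ and from the $R_j$, with the same number in each cell.

Cells with $G(\Lambda_j)=0$ contribute identically to both samples, and we omit them. The others have $\mu_j\ge M\sqrt n$. With probability tending to one, uniformly, they all satisfy $N_j\ge\mu_j/2$.

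On this event apply Theorem 5.1 in each block. Take the $S_j$ as the first list, and match the two lists within cells. With $j(i)$ the cell of $\eta_i$, the difference of the sums of the two lists is

$$\sum_iB_i(P_i-R_{j(i)})-\sum_jN_j(S_j-R_j).$$

Its density has mean zero, by the definition of $R_j$. Its variance is at most

$$\sum_i\pi_i(p_i-r_{j(i)})^2+\sum_j\mu_j(s_j-r_j)^2.$$

The denominator in Theorem 5.1 is at least $\frac12\sum_j\mu_js_j$. By Lemma 6.1(iii), the expectation of $\Delta^2$ over this event is at most $\frac43\rho^2+\frac{16}3\rho^2<9\rho^2$. The blocks together contribute at most $48k_0\rho$. Adding the errors proves the assertion. □

Let $y_n\in\Lambda^n$ be any triangular array, and let $W_n$ be any loss functions with values in $[0,1]$. Let $R_n^{\rm mix}(c)$ be the minimax risk when $\Gamma$ is restricted by $\|\Gamma-\Gamma_{y_n}\|\le c/\sqrt n$. Let $R_n^{\rm inc}(c)$ be the minimax risk when $\Gamma_y$ is restricted in the same way. Neighborhoods of a given $\theta$ are included by letting $W_n$ vanish outside them. Assertion 1.4 now reads as follows.

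COROLLARY 3.3. *Under Conditions 2.1 and 2.2,*

$$\lim_{c\to\infty}\limsup_{n\to\infty}R_n^{\rm inc}(c)=\lim_{c\to\infty}\limsup_{n\to\infty}R_n^{\rm mix}(c),$$

*and the same is true with $\liminf$ in place of $\limsup$.*

PROOF. Given $c$ and $\varepsilon$, Theorems 2.4 and 3.2 provide a $c'$ such that, eventually, $R_n^{\rm inc}(c)\le R_n^{\rm mix}(c')+\varepsilon$ and $R_n^{\rm mix}(c)\le R_n^{\rm inc}(c')+\varepsilon$. □

## 4. Equivalence under a rate condition

We now drop all continuity in $\theta$, and we allow measures that are mutually singular. Put

$$h(\theta,\theta')^2=\sup_\eta\int\big(\sqrt{p_{\theta,\eta}}-\sqrt{p_{\theta',\eta}}\big)^2.$$

Take a partition as in Condition 3.1, points $\xi_j\in\Lambda_j$, and a number $\delta>0$. Let $\hat\theta$ be a preliminary estimator, independent of the sample. Consider the following procedure.

1. Draw $\lambda_1,\dots,\lambda_k$ independently and uniformly from $[a,2a]$, where $a=n^{1/3}\delta^{-2/3}$.
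2. For each $j$, append a Poisson number, with mean $\lambda_j$, of observations from $P_{\hat\theta,\xi_j}$.
3. Draw $n$ observations from the enlarged sample at random without replacement.

THEOREM 4.1. *Suppose that $\operatorname{Prob}\{h(\hat\theta,\theta)>\delta\}\le\alpha$. Let $\Gamma$ be the normalization of $n\Gamma_y+\sum_j\lambda_j\delta_{\xi_j}$. Under $P_{\theta,y}$, the distance between the law of the output and $E\,Q^n_{\theta,\Gamma}$ is at most*

$$\alpha+32k_0\rho+5\sqrt k\,(n\delta^4)^{1/6}.$$

PROOF. Put $\gamma=(n\delta^4)^{1/6}$, so that $\gamma=\sqrt n/a=\delta\sqrt a$. We may assume $\gamma\le1$.

The squared Hellinger distance is subadditive over sums of measures. By Lemma 6.2(i), replacing $\hat\theta$ by $\theta$ in the second step therefore costs at most $\alpha+\delta\sqrt{2ka}=\alpha+\sqrt{2k}\,\gamma$. Theorem 5.5 then costs $32k_0\rho+\sqrt k\,\gamma$. Lemma 6.2(iii) costs $(n+a)/a^2\le2\gamma$. □

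COROLLARY 4.2. *Assume Condition 3.1. Suppose that there are estimators with $n^{1/4}h(\hat\theta_n,\theta)\to0$ in $P_{\theta,y}$-probability, uniformly in $(\theta,y)$. Then there are $m_n=o(n)$ and $\varepsilon_n\to0$ such that, for all $W$,*

$$R^{\rm inc}_{n+m_n}(W)\le R_n^{\rm mix}(W)+\varepsilon_n.$$

PROOF. Let $m_n/n\to0$ so slowly that the estimator based on $m_n$ further observations satisfies the hypothesis of Theorem 4.1 with $\alpha_n\to0$ and $n\delta_n^4\to0$. Then let $\rho$ tend to zero sufficiently slowly. □

The first example shows that Condition 2.2 cannot be omitted from Corollary 2.8.

EXAMPLE 4.3. Let $\Lambda=\{-1,0,1\}$ and $\theta=(s,t)\in[-\frac18,\frac18]\times[0,\frac14]$. Let $P_{\theta,\eta}$ be the Bernoulli law with mean $\frac12+s+t\eta$. Condition 2.1 holds. Put

$$\theta_\pm=\big(\pm1/(2\sqrt n),\,0\big),\qquad\theta_*=(0,\tfrac14),\qquad Z=\sqrt n\,(2\bar X-1).$$

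The decisions are $+$, $-$ and "abstain". At $\theta_\pm$ the loss is $0$ for the correct sign, $1$ for the wrong sign and $\frac13$ for abstention.

Under $\theta_\pm$ the limit law of $Z$ is $\mathscr N(\pm1,1)$. In this limit the Bayes rule $\varphi$ for equal prior weights is unique up to null sets. It abstains if $|Z|<\tau=\frac12\log2$ and otherwise reports the sign of $Z$. Let $v\approx0.145$ be its risk, and let $\pi=2\Phi(\tau)-1\approx0.271$. At $\theta_*$ let abstention cost $v/\pi$ and the other decisions nothing. At all other $\theta$ let the loss be zero. This defines $W_n$.

In the mixture model the observations are i.i.d. Bernoulli variables. Hence $\varphi$ abstains with probability at most $\pi+o(1)$, uniformly in $\Gamma$, and $\limsup R_n^{\rm mix}(W_n)\le v$.

In the incidental model take $y=0$ at $\theta_\pm$. At $\theta_*$ take $\lfloor n/2\rfloor$ entries equal to each of $1$ and $-1$, and one zero if $n$ is odd, in random order. Then $Z$ is sufficient for these three laws. By the local limit theorem, the three laws of $Z$, spread uniformly over the lattice cells, converge in total variation to

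$$\mathscr N(1,1),\qquad\mathscr N(-1,1),\qquad\mathscr N(0,\tfrac34).$$

The minimax risk $v'$ of this limit experiment is attained, by weak compactness of the set of randomized rules. A rule with maximal risk at most $v$ would be Bayes for the first two laws, so it would equal $\varphi$ almost everywhere. But the risk of $\varphi$ under the third law is $(v/\pi)\big(2\Phi(2\tau/\sqrt3)-1\big)>v$. Thus

$$\liminf_{n\to\infty}R_n^{\rm inc}(W_n)\ge v'>v.$$

The same bound holds with $n+o(n)$ observations.

These three laws also occur in the Bernoulli family with mean $\eta\in[\frac14,\frac34]$ and only one value of $\theta$. A kernel satisfying (2.5) with $\Gamma=\Gamma_y$, followed by $\varphi$, would have risk at most $v+\varepsilon+o(1)$ under all three. Hence $\Gamma$ cannot in general be replaced by $\Gamma_y$ in Theorem 2.4(i).

The second example shows that the rate in Corollary 4.2 is sharp.

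EXAMPLE 4.4. Let $K$ be a large constant, $|\theta|\le1/(8K)$ and $\Lambda=\{-1,0,1\}$. An observation has three independent components:

- $U$ is Bernoulli with mean $\frac12+\theta+\eta/4$;
- $V$ is Bernoulli with mean $\frac12+\theta/K$;
- $T$ equals $\operatorname{sgn}\theta$ with probability $K|\theta\eta|$, and equals $0$ otherwise.

Condition 3.1 holds. The $V_i$ give a uniformly $\sqrt n$-consistent estimator of $\theta$. The model is Lipschitz in $\theta$ for total variation, so $h(\hat\theta_n,\theta)=O_P(n^{-1/4})$ uniformly.

Use the loss of Example 4.3 with $\theta_\pm=\pm1/(2\sqrt n)$ and $\theta_*=0$. In the mixture model, report the sign of a nonzero $T_i$ if there is one. Otherwise apply $\varphi$ to the $U_i$. At $\theta_*$ the risk is at most $v+o(1)$, as before.

At $\theta_\pm$ write $\Gamma\{\eta\ne0\}=2u/\sqrt n$. All $T_i$ vanish with probability at most $e^{-Ku}$. Given this event, the $U_i$ are i.i.d. with a mean within $u/(2\sqrt n)$ of $\frac12+\theta_\pm$. By Pinsker's inequality the conditional risk is at most $v_n+u$, where $v_n\to v$ is the risk for $u=0$. If $K>1/v$, then eventually $e^{-Ku}(v_n+u)\le v_n$ for all $u\ge0$. Hence $\limsup R_n^{\rm mix}(W_n)\le v$.

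In the incidental model use the arrays of Example 4.3. All $T_i$ then vanish. The $V_i$ are independent of the $U_i$, and their joint law under $\theta_\pm$ is within $1/K$ of their law under $\theta_*$. For every $m_n=o(n)$ it follows that

$$\liminf_{n\to\infty}R^{\rm inc}_{n+m_n}(W_n)\ge v'-1/K.$$

This exceeds $v$ if $K$ is large.

The last example shows that a bound as in Theorem 4.1 must depend on the size of the nuisance family. Garg, Pabbaraju, Shiragur and Valiant (2023) found a related loss of information in distribution testing.

EXAMPLE 4.5. Let $\theta=(b,u)\in\{0,1\}\times\{0,1\}^n$. Let $\eta=(\theta',j)$, where $\theta'=(b',u')\in\Theta$ and $1\le j\le n$. The observation is $(j,C,u'_j+Cb'\bmod2)$, with $C$ a fair bit. If $\theta'\ne\theta$, it is replaced by $\theta$ itself with probability $(\log n)/n$. Then $h^2\le2(\log n)/n$ for all pairs of parameters. The task is to find $b$.

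In the incidental model take $\eta_i=(\theta,i)$ and $u$ uniform. The data are then independent of $b$, so the minimax error is $\frac12$.

In the mixture model, use $\theta$ if it is displayed. Otherwise use a pair $(b,u)$ that fits the most observations. If $\Gamma\{\theta'\ne\theta\}>(\log n)^{-1/2}$, then $\theta$ is displayed with probability tending to one. If not, the true parameter fits all but $o_P(n)$ observations.

The number of distinct values of $j$ has mean at most $(1-e^{-1}+o(1))n$ and variance at most $n$. So, with probability tending to one, there are at least $n/6$ disjoint pairs of observations with equal $j$. About half of these pairs have different values of $C$, and all but $o_P(n)$ of those have $\theta'=\theta$ in both members. Each such pair contradicts every parameter with the wrong $b$. Hence the minimax error in the mixture model tends to zero.

## 5. Unordered samples of non-i.i.d. observations

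The following inequality compares two unordered samples. It says that they are close if their laws can be matched closely on average and the sums of their laws differ by $o(\sqrt\ell)$, where $\ell$ is the sample size.

THEOREM 5.1. *Let $P_1,\dots,P_\ell$ have average $\bar P$, and suppose that $\chi^2(P_i,\bar P)\le1/256$ for all $i$. For probability measures $P_1',\dots,P_\ell'$ put*

$$\Delta^2=\int\frac{\sum_i(p_i-p_i')^2+\big(\sum_i(p_i-p_i')\big)^2}{\sum_ip_i}.$$

*Then $\big\|[P_1,\dots,P_\ell]-[P_1',\dots,P_\ell']\big\|\le16\Delta$.*

PROOF. We may assume $\Delta\le1/16$. Put $u_i=p_i/\bar p-1$ and $u_i'=p_i'/\bar p-1$. These are centered elements of $L^2(\bar P)$, and $\sum_iu_i=0$. With respect to $\bar P^\ell$, the randomly permuted first sample has density

$$f(x)=\sum_{A\subseteq\{1,\dots,\ell\}}\frac{T_{|A|}(x_A)}{(\ell)_{|A|}},\qquad T_r=\sum_{i_1,\dots,i_r\text{ distinct}}u_{i_1}\otimes\dots\otimes u_{i_r},$$

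where $(\ell)_r=\ell!/(\ell-r)!$. Define $f'$ and $T_r'$ in the same way. Terms belonging to different sets $A$ are orthogonal.

Choose an orthonormal basis $(g_a)$ of the span of the $u_i$ and $u_i'$, and independent standard complex normal variables $\zeta_a$. Put $Z_i=\sum_a\langle u_i,g_a\rangle\zeta_a$, and define $Z_i'$ likewise.

A symmetric $r$-tensor $T$ satisfies $E|T(\zeta,\dots,\zeta)|^2=r!\,\|T\|_2^2$. Also $T_r(\zeta,\dots,\zeta)=r!\,e_r(Z)$, where $e_r$ is the $r$th elementary symmetric polynomial. Therefore

$$\|f-f'\|_2^2=\sum_{r=1}^\ell\frac{E|e_r(Z)-e_r(Z')|^2}{(\ell)_r}.\tag{5.2}$$

Define a norm on $\mathbb C^\ell$ by $N(z)^2=\sum_i|z_i|^2+|\sum_iz_i|^2$. From $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ we obtain

$$\Big|\prod_i(1+sz_i)\Big|\le\exp\Big(\frac{1+|s|^2N(z)^2}2\Big),\qquad s\in\mathbb C.$$

Cauchy's estimate on the circle $|s|=\sqrt r/N(z)$ gives $|e_r(z)|^2\le e\,(eN(z)^2/r)^r$.

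Let $d=z'-z\ne0$ and $R=N(z)+N(d)$. For $w$ on the segment from $z$ to $z'$, apply Cauchy's estimate to the derivative at zero of $s\mapsto e_r(w+sd)$, using the circle $|s|=R/N(d)$. On this circle $N(w+sd)\le2R$. Integrating along the segment yields

$$|e_r(z)-e_r(z')|^2\le e\,(4e/r)^rR^{2r-2}N(d)^2.\tag{5.3}$$

We have $EN(Z)^2\le\ell/256$ and $EN(Z'-Z)^2=\ell\Delta^2$. Both squared norms are sums of exponentially distributed variables. By Minkowski's inequality, the $r$th moment of each is at most $r!$ times the $r$th power of its mean. The inequalities of Minkowski and Hölder now give

$$E\,R^{2r-2}N(Z'-Z)^2\le r!\,\ell^r\,64^{1-r}\Delta^2.$$

Since $r!\le r^r$ and $(\ell)_r\ge(\ell/e)^r$, it follows from (5.2) and (5.3) that

$$\|f-f'\|_2^2\le4e^3\Delta^2\sum_{r\ge1}(e^2/16)^{r-1}\le169\,\Delta^2.$$

The total variation distance is at most $\|f-f'\|_2$. □

For the rest of this section, let $\mathscr P_1,\dots,\mathscr P_k$ be a $\rho$-system with $k_0$ blocks. Let $S_j$ be a mixture of members of $\mathscr P_j$, and let $P_i\in\mathscr P_{j(i)}$ for $i=1,\dots,n$. Let $n_j$ be the number of $i$ with $j(i)=j$, and let $\bar P_j$ be the average of the corresponding $P_i$.

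The next lemma shows that resampling the $P_i$ matters only through its effect on the cell counts.

LEMMA 5.4. *Let $N_1,\dots,N_n$ be independent Poisson variables with mean $t\in[1,2]$, and put $V_j=\sum_{j(i)=j}(N_i-1)$. Let $m$ and $m'$ be random vectors of $k$ nonnegative integers on the same probability space.*

*Let $\mathsf A$ be the law of the unordered sample with one draw from each $P_i$ and $m_j$ draws from each $S_j$. Let $\mathsf B$ be the law with $N_i$ draws from each $P_i$ and $m_j'$ draws from each $S_j$. Then*

$$\|\mathsf A-\mathsf B\|\le\operatorname{Prob}\{m\ne m'+V\}+32k_0\rho+16k_0\,b,$$

*where $b^2=(t-1)^2\sum_{j\colon n_j>0}n_j\,\chi^2(S_j,\bar P_j)$.*

PROOF. Condition on $(N,m,m')$ with $m=m'+V$. The two lists of laws then have equally many members in each cell. Match them within cells, and apply Theorem 5.1 to each block, with the list for $\mathsf A$ first. Its hypothesis holds by Lemma 6.1(i) and $\chi^2\le D^2$. In a block containing no $P_i$ the two lists agree.

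In any other block, the first term of $\Delta^2$ is at most $\frac43\rho^2$, by Lemma 6.1(iii). The difference of the sums of the two lists is $\sum_i(N_i-1)(P_i-S_{j(i)})$, with $i$ ranging over the block. The second term of $\Delta^2$ is therefore at most

$$\int\frac{\big(\sum_i(N_i-1)(p_i-s_{j(i)})\big)^2}{\sum_ip_i}.$$

Take the unconditional expectation of this bound. By Lemma 6.1(iii), the variance of the sum contributes at most $\frac43t\rho^2$. By the Cauchy–Schwarz inequality, its squared mean contributes at most $b^2$. Each block thus contributes at most $16(4\rho^2+b^2)^{1/2}\le32\rho+16b$ to the distance. □

We obtain a de Finetti theorem in which observations are added instead of removed.

THEOREM 5.5. *Let $\lambda_1,\dots,\lambda_k$ be independent and uniform on $[a,2a]$. Then*

$$\Big\|[P_1,\dots,P_n]*E\operatorname{Poi}\Big(\sum_j\lambda_jS_j\Big)-E\operatorname{Poi}\Big(\sum_iP_i+\sum_j\lambda_jS_j\Big)\Big\|\le32k_0\rho+\frac{\sqrt{kn}}a.$$

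PROOF. Use Lemma 5.4 with $t=1$. Let $m'$ be independent of $N$, with components that are conditionally independent Poisson variables with means $\lambda_j$. Then $\mathsf B$ is the second law in the statement. If $m$ has the same distribution as $m'$, then $\mathsf A$ is the first.

By Lemma 6.2(ii), given $N$ we can couple such an $m$ with $m'+V$ so that they differ with probability at most $\sum_j|V_j|/a$. Finally, $\sum_jE|V_j|\le\sum_j\sqrt{n_j}\le\sqrt{kn}$. □

## 6. Auxiliary lemmas

LEMMA 6.1. (i) *The function $D^4$ is jointly convex. In particular, the bounds in Definition 1.9 extend to mixtures.*

(ii) *If $P\ll P'$, then*

$$\int\frac{(p-p')^2}q\le D(P,P')^2\Big(\int\frac{p'^3}{q^2}\Big)^{1/2},\qquad\int\frac{p'^3}{q^2}\le\big(1+D(P',Q)\big)^3.$$

(iii) *In a $\rho$-system, let $P$ and $P'$ be mixtures from one cell, and let $Q$ be a mixture from its block. Then $\int(p-p')^2/q\le\frac43\rho^2$.*

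PROOF. The function $(p,q)\mapsto(p-q)^4/q^3$ is convex, which gives (i). The first inequality in (ii) is the Cauchy–Schwarz inequality under $P'$. The second is Minkowski's inequality in $L^3(Q)$. Part (iii) follows because $(17/16)^{3/2}<\frac43$. □

LEMMA 6.2. (i) *For finite measures $\nu$ and $\nu'$,*

$$\|\operatorname{Poi}(\nu)-\operatorname{Poi}(\nu')\|^2\le\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2.$$

(ii) *Let $m$ be Poisson with a random mean that is uniform on $[a,2a]$. For every integer $v$, the laws of $m$ and $m+v$ are within $|v|/a$ of each other.*

(iii) *If $\nu(\Omega)\ge n+b$ with $b>0$, then drawing $n$ points without replacement from $\operatorname{Poi}(\nu)$ gives a law within $(n+b)/b^2$ of $(\nu/\nu(\Omega))^n$.*

PROOF. Let $H^2$ be the integral in (i). The Hellinger affinity of the two processes is $e^{-H^2/2}$, so their squared distance is at most $1-e^{-H^2}\le H^2$.

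For (ii), let $g_\lambda$ be the Poisson probability function. Since $\partial_\lambda g_\lambda(l)=g_\lambda(l-1)-g_\lambda(l)$,

$$\operatorname{Prob}\{m+1=l\}-\operatorname{Prob}\{m=l\}=\frac{g_{2a}(l)-g_a(l)}a.$$

This settles $v=1$, and the triangle inequality gives the rest.

For (iii), the points are i.i.d. given their number. The probability of fewer than $n$ points decreases with $\nu(\Omega)$, and Chebyshev's inequality bounds it when $\nu(\Omega)=n+b$. □

LEMMA 6.3. *Let $P$ be a probability measure, $\nu$ a finite measure and $b>0$. Suppose that $P\wedge(\nu/b)$ has mass $1-\beta>0$. Then*

$$\big\|[P]^m*\operatorname{Poi}(\nu)-\operatorname{Poi}(mP+\nu)\big\|\le\beta+\Big(\frac m{(1-\beta)b}\Big)^{1/2}.$$

PROOF. Write $P=(1-\beta)R+\beta R'$, where $(1-\beta)R=P\wedge(\nu/b)$. Then $\operatorname{Poi}(\nu)$ contains an independent component consisting of $N_0$ draws from $R$, where $N_0$ is Poisson with mean $\mu=(1-\beta)b$.

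It suffices to compare the numbers of draws from $R$ and $R'$. These are $(N_0+m-B,\,B)$ in the first law and $(N_0+N_1,\,B')$ in the second. Here $B$ is binomial with parameters $(m,\beta)$, and $N_1$ and $B'$ are independent Poisson variables with means $m(1-\beta)$ and $m\beta$.

The laws of $B$ and $B'$ are within $\beta$ of each other [Barbour and Hall (1984)], so we replace $B$ by $B'$. The first coordinates then differ by $N_1+B'-m$. This is independent of $N_0$ and has expected absolute value at most $\sqrt m$. By unimodality, a unit shift changes the law of $N_0$ by its largest point mass, which is at most $\mu^{-1/2}$. □

LEMMA 6.4. *Let $\mathscr Q$ be totally bounded, and let $r,\varepsilon>0$. There are an integer $n_0$ and an estimator $\hat Q$, based on $n_0$ observations and taking finitely many values in $\mathscr Q$, with the following property. If the observations are drawn without replacement from $n\ge n_0$ independent variables with average law $Q\in\mathscr Q$, then $\|\hat Q-Q\|<r$ with probability at least $1-\varepsilon$.*

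PROOF. We use the estimator of Yatracos (1985). Take a finite $r/6$-net in $\mathscr Q$, and consider the sets $\{q'>q''\}$ for all pairs of its members. Let $\hat Q$ be a member of the net that minimizes the largest discrepancy from the empirical frequencies on these sets.

By the triangle inequality, $\|\hat Q-Q\|\le r/2+2Y$, where $Y$ is the largest discrepancy between those frequencies and $Q$. The frequency of a set $A$ has mean $Q(A)$ and variance at most $1/n_0$. Chebyshev's inequality completes the proof. □
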